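# Boosting for High-Dimensional Vector Autoregression without Mixing: the Critical $\ell_1$-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a mixing condition, multivariate $L_2$Boosting consistently predicts an independent realization of an $\ell_1$-bounded vector autoregression. We determine how far this condition can be removed. Let $D$ bound the sum of the absolute values of all coefficients. We assume marginal variances bounded above and below, $O(n^{1-\kappa})$ fitted lags, and negligible coefficients beyond these lags. Given $N$ independent Gaussian trajectories of almost exponential dimension, boosting with step size at most $1/4$ needs no condition on the memory of the process if $D<N+1$. If $D>N+1$, it is inconsistent in the worst case for every step size and data-driven stopping rule, and so is every linear predictor with boundedly many lags. For Gaussian data, a filter with polylogarithmically many extra lags removes this barrier. For general innovations with all moments bounded and polynomial dimension, the critical radius is 1 for every $N$, and no linear predictor with polynomially many lags passes it.

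*Key words and phrases:* $L_2$Boosting, lower bounds, mixing, near-unit roots, small-ball method, vector AR time series.

## 1. Introduction

Lutz and Bühlmann (2006) extended $L_2$Boosting (Friedman (2001), Bühlmann (2006)) to responses of growing dimension. Their Theorem 2 gives consistency for vector autoregressive (VAR) processes of polynomial dimension under a summability condition on the $\alpha$-mixing coefficients. Two features of that theorem matter here. Sparsity is imposed through a single bound $D$ on the absolute sum of *all* coefficients, and the error is evaluated on a *new* realization of the process.

The second feature seems to require mixing, since otherwise one trajectory need not resemble another. Indeed, later theory for sparse VARs relies on stability or a spectral density bound (Basu and Michailidis (2015), Kock and Callot (2015)), or on weak dependence (Wong, Li and Tewari (2020), Masini, Medeiros and Mendes (2022)). Simchowitz et al. (2018) avoid mixing, but study the parameter error of least squares with more observations than dimensions. Closest to our question are Tu, Frostig and Soltanolkotabi (2022). They bound the error of least squares on a new trajectory of a possibly non-ergodic process. Their general result needs a number of trajectories of the order of the predictor dimension.

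We show that, because of the first feature, the number of trajectories needed is governed by $D$ and not by the dimension. For Gaussian processes satisfying the growth and variance conditions of Section 4, small-step boosting works with $N$ trajectories if $D<N+1$ and can fail if $D>N+1$. For one trajectory the critical radius is thus 2. Below this radius the sample covariances may be inconsistent and the process need not be ergodic.

The reason is a rank constraint. At each frequency, the transfer matrix has nuclear norm at most $D$, so it nearly fixes at most $\lfloor D\rfloor$ directions. Only these directions can carry a persistent oscillation, and $N$ Gaussian trajectories explore $N$ of them.

We also identify what lies beyond the threshold. For Gaussian processes the barrier applies to all linear predictors of bounded order, but a modified algorithm with more lags overcomes it. Without Gaussianity, the barrier drops to $D=1$ and polynomially many lags do not help.

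## 2. Vector AR Processes

Consider a centered, strictly stationary process
$$x_t=f_t+e_t,\qquad f_t=\sum_{j\ge1}A_jx_{t-j},\qquad x_t\in\mathbb R^q, \tag{2.1}$$
where the $e_t$ are i.i.d. and $e_t$ is independent of $\{x_s;s<t\}$. The model may depend on $n$. We observe $N$ independent copies of $(x_1,\dots,x_n)$, with $N$ fixed. The setting of Lutz and Bühlmann (2006) is $N=1$.

Using $p$ lags and the $T=n-p$ times $t=p+1,\dots,n$, we form a response matrix $Y\in\mathbb R^{NT\times q}$ and a design $X\in\mathbb R^{NT\times pq}$. The coefficient matrix is $B=[A_1,\dots,A_p]^\top$.

A *linear predictor with $J$ lags* is $\hat f_t=\sum_{j\le J}\hat A_jx_{t-j}$, where the $\hat A_j$ are arbitrary functions of the data. For a deterministic positive definite matrix $\Gamma$ with inverse $\Omega$, its risk is
$$R(\hat f)=E_x\big[(\hat f_t-f_t)^\top\Omega(\hat f_t-f_t)\big].$$
The expectation is over a new realization of (2.1), independent of the data.

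## 3. $L_2$Boosting for Vector AR Processes

### 3.1. The boosting algorithm

Fix a step size $0<\nu\le1$ and start from $\hat B=0$. In each iteration, compute $G=X^\top(Y-X\hat B)\Omega$. Among the nonzero columns $X_j$ and all $k$, choose $(j,k)$ to maximize $G_{jk}^2/(X_j^\top X_j\,\Omega_{kk})$. Then add $\nu G_{jk}/(X_j^\top X_j\,\Omega_{kk})$ to $\hat B_{jk}$. The predictor after $m$ iterations is $\hat f^{(m)}$.

### 3.2. Boosting with notch filters

Put $\ell=\log n$. From the first trajectory, compute at the Fourier frequencies $\omega\in(2\pi/n)\mathbb Z$, modulo $2\pi$,
$$Q(\omega)=\max_k\Big|n^{-1}\sum_{t=1}^nx_{t,k}e^{-it\omega}\Big|^2 .$$
Let $\mathcal F$ consist of the $\lceil\ell^4\rceil$ frequencies with largest $Q$ and their negatives. With $\varrho=1-\ell^{-5}$, define
$$\phi(z)=1-(1-\varrho)\sum_{j=1}^{\lceil\ell^6\rceil}\varrho^{j-1}z^j,\qquad \Psi(z)=\prod_{\omega\in\mathcal F}\phi(e^{i\omega}z).$$
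Each factor is a truncated version of the classical notch filter (cf. Nehorai (1985)). For responses $k$ that boosting has selected at least once, set
$$\tilde f^{(m)}_{t,k}=x_{t,k}-\Psi(L)\big(x_{t,k}-\hat f^{(m)}_{t,k}\big),$$
where $L$ is the lag operator. For the other responses set $\tilde f^{(m)}_{t,k}=0$. Since $\Psi$ has real coefficients and $\Psi(0)=1$, this is a linear predictor with $p+O(\ell^{10})$ lags.

## 4. Consistency without Mixing

The following assumptions are used throughout this section.

**(C1)** $1\le p_n=O(n^{1-\kappa})$ and $\log q_n=O(n^{1-\xi})$ for some $\kappa,\xi\in(0,1)$.

**(C2)** $\sum_{j\ge1}\|A_j\|_1\le D$ and $\sum_{j>p_n}\|A_j\|_1\le\tau_n\to0$, where $\|\cdot\|_1$ is the absolute sum of the entries.

**(C3)** $\underline v\le Ex_{t,k}^2\le1$ for all $k$, with a constant $\underline v>0$.

**(C4)** $\sup_{n,k}\sum_{k'}|\Omega_{kk'}|<\infty$ and $\inf_{n,k}\Omega_{kk}>0$.

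We combine them with one of two distributional assumptions.

**(G)** The process is Gaussian.

**(M)** $q_n$ grows at most polynomially, and $\sup_{n,k}E|x_{t,k}|^r<\infty$ for every $r$.

The first part of (C2) and assumption (C4) are (B3) and (A3) of Lutz and Bühlmann (2006). The second part of (C2) says that the omitted lags are negligible. None of these assumptions imposes mixing, and $\mathrm{Cov}(e_t)$ may be singular.

Fix the constants and sequences in the assumptions. We call $\hat f^{(m)}$ *consistent* if there is a sequence $m_n^*\to\infty$ such that $R(\hat f^{(m_n)})=o_P(1)$, uniformly over all admissible models, whenever $m_n\to\infty$ and $m_n\le m_n^*$.

**Theorem 1.** *Under (C1)–(C4), multivariate $L_2$Boosting is consistent in each of the following cases.*

(i) *(G) holds, $D<N+1$ and $\nu\le1/4$.*

(ii) *(G) holds and the component series have spectral densities uniformly bounded by $O(n^{1-\alpha})$, for some $\alpha>0$.*

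(iii) *(M) holds and $D<1$.*

**Theorem 2.** *Under (C1)–(C3) and (G), with $\Gamma=I$, the filtered predictor $\tilde f^{(m)}$ is consistent for every $D<\infty$, $N\ge1$ and $0<\nu\le1$.*

All proofs are in Section 7.

**Remark 1.** The restriction $\nu\le1/4$ covers the customary choice $\nu=0.1$ and has not been optimized. In case (ii), the permitted height of the spectral density does not depend on $q_n$.

## 5. Lower Bounds

In this section $\Gamma=I$, and $c>0$ is a constant that does not depend on $n$ or on the estimator. The first result shows that the radius in Theorem 1(i) is exact.

**Theorem 3.** *Let $D>N+1$ and $0<\nu\le1$, let $p_n$ satisfy (C1), and let $\hat m_n$ be any data-dependent number of iterations. There are causal Gaussian VAR$(p_n)$ models with $q=N+3$ and nonsingular innovation covariance, satisfying (C2) and (C3), such that*
$$\liminf_n P\big[R(\hat f^{(\hat m_n)})\ge c\big]\ge1/3 .$$

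The next bounds do not depend on the algorithm.

**Theorem 4.** *Let $\hat f$ be any linear predictor with $J_n\ge1$ lags.*

(a) *Let $s\ge1$ be an integer, $D>(Ns+1)(2^s-1)$ and $\alpha>1/(2s-1)$. There are causal Gaussian VAR$(s)$ models with $q=Ns+2$, unit variances, $\sum_j\|A_j\|_1\le D$ and spectral densities $O(n^{1+\alpha})$, such that*
$$\liminf_n P\big[R(\hat f)\ge c/J_n\big]\ge1/3 .$$

(b) *Let $D>1$. There are models with $q_n=J_n+1$ that satisfy, for large $n$, (C2) with $p_n=1$, (C3) and the moment bounds in (M), such that*
$$\liminf_n P\big[R(\hat f)\ge c\big]\ge e^{-2N}/4 .$$

Part (a) with $s=1$ shows that no linear predictor of bounded order passes the radius $N+1$. In particular, the number of lags in Theorem 2 has to diverge. For large $s$, part (a) shows that the exponent in Theorem 1(ii) cannot be raised above 1 if all $D$ are to be covered. Part (b) matches Theorem 1(iii), and shows that (G) cannot be replaced by (M) in Theorem 1(i) or Theorem 2.

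**Remark 2.** Each model in Theorem 3 is geometrically mixing, though not uniformly in $n$. Some of its innovation variances tend to zero, as happens when a series with a near-unit root is standardized. Its constant $\underline v$ depends on $D$.

## 6. Conclusions

Under the assumptions of Section 4, the radius up to which mixing can be dropped is as follows.

| Setting | Method | Critical radius |
|---|---|---|
| (G) | boosting with $\nu\le1/4$ | $N+1$ |
| (G), bounded $p_n$ | best linear predictor of bounded order | $N+1$ |
| (G) | boosting with notch filters | $\infty$ |
| (M) | boosting, or best linear predictor of polynomial order | $1$ |

We have not settled the boundary values of $D$, nor whether Theorem 1(i) extends to all $\nu\le1$.

## 7. Proofs

In Sections 7.1–7.4, all constants and error terms are uniform over the admissible models. By a diagonal argument, consistency follows once
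$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \sup P\big[R(\hat f^{(m)})>\varepsilon\big]=0\quad\text{for all }\varepsilon>0 .$$
So $m$ is held fixed while $n\to\infty$.

### 7.1. The greedy algorithm

The next lemma uses known arguments of DeVore and Temlyakov (1996) and Konyagin and Temlyakov (1999). For sharper exponents under shrinkage, see Nelson and Temlyakov (2013) and Klusowski and Siegel (2023).

**Lemma 1.** *Take a finite dictionary of unit vectors in a Hilbert space, and a combination $f$ of them with absolute coefficient sum at most $K$. Apply boosting to $f+e$. Let $f_m$ be the fit and $S_m$ the sum of the absolute step lengths. There is $C=C(K,\nu)$ such that, if $\max_g|\langle e,g\rangle|$ is small enough in terms of $(m,K,\nu)$,*
$$\|f-f_m\|^2\le Cm^{-1/3},\qquad S_m\le Cm^{1/2}.$$
*If also $\nu\le1/4$, then $\|f-f_m\|^2\le Cm^{-21/41}$ and $S_m\le Cm^{10/41}$.*

**Proof.** First let $e=0$. Put $r_i=f-f_i$, $a_i=\|r_i\|^2$, $b_i=10K+S_i$ and $\lambda_i=(b_{i+1}-b_i)/\nu$. Thus $\lambda_i=\max_g|\langle r_i,g\rangle|$. We have $\lambda_i^2\le a_i\le K^2$ and
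$$a_{i+1}=a_i-(2-\nu)\lambda_i(b_{i+1}-b_i),\qquad \lambda_ib_j\ge a_j-\lambda_j(b_i-b_j)\quad(j\le i). \tag{7.1}$$
The inequality holds because $\langle r_i,r_j\rangle$ lies between its two sides.

Taking $j=i$ gives $\lambda_ib_i\ge a_i$. Hence $a_ib_i$ is nonincreasing, and $d_i=a_i/b_i^2$ satisfies $d_{i+1}\le d_i-\nu d_i^2$. So $d_m\le1/(\nu m)$ and $a_m^3=(a_mb_m)^2d_m\le C/m$. Moreover $\sum_{j\le i<m}(\nu\lambda_i)^2\le a_j$, which gives $S_m\le K\sqrt m$.

Now let $\nu\le1/4$, and consider an index $j$ with $a_j>0$. If $\lambda_jb_j\ge1.2a_j$, then (7.1) gives
$$a_{j+1}/a_j\le1-2.1(b_{j+1}/b_j-1)\le(b_{j+1}/b_j)^{-2.1}.$$
Otherwise put $t_i=b_i/b_j-1$. By (7.1),
$$a_i-a_{i+1}\ge\tfrac74a_j(1-1.2t_i)(t_{i+1}-t_i)\quad\text{while }t_i<1/2 .$$
The increments of $t_i$ are at most $1/40$. At the first $i$ with $t_i\ge1/2$, if there is one, we therefore have $b_i\le1.525\,b_j$ and
$$a_i/a_j\le1-\tfrac74\int_0^{1/2}(1-1.2t)\,dt=0.3875<1.525^{-2.1}.$$
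Thus the iterations split into blocks. The product $ab^{2.1}$ does not increase over a completed block, and $b$ grows by a factor of at most $1.525$ within any block. It follows that $a_mb_m^{2.1}\le C$, and
$$a_m^{4.1}=(a_mb_m^{2.1})^2d_m^{2.1}\le Cm^{-2.1}.$$
The steps with $j\le i<2j$ have total length at most $(ja_j)^{1/2}\le Cj^{10/41}$. Summing over dyadic $j$ bounds $S_m$.

For $e\ne0$, the finitely many scalars $a_i,b_i,\lambda_i$ with $i\le m$ stay bounded. They satisfy $\lambda_i^2\le a_i\le K^2$ and (7.1) up to errors that vanish with $\max_g|\langle e,g\rangle|$. Every limit point satisfies these relations exactly, so by compactness the bounds hold with $C$ doubled. ∎

### 7.2. A one-sided bound for the Gram matrix

Assume (C1)–(C3) and (G). For a stationary process $g$, let $\|g\|$ be its $L_2(P)$-norm, and $\|g\|_n$ its root mean square over all trajectories and $t=1,\dots,n$. For large $n$, every lagged column of $g$ has root mean square at most $2\|g\|_n$.

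Let $V(g)$ and $\hat V(g)$ be the population and sample second-moment matrices of $(g_{t-l,k})_{1\le l\le p,\,k\le q}$. Put $V=V(x)$ and $\hat V=\hat V(x)$. We write $U\approx U'$ if $\|U-U'\|_{\max}=o_P(1)$, where $\|\cdot\|_{\max}$ is the largest absolute entry.

The relation $\hat V\approx V$ is false in general. The following result replaces it.

**Proposition 1.** *Let $D<N+1$ and fix $\eta,\varepsilon\in(0,1)$. With probability at least $1-C(\varepsilon+\sqrt\eta)-o(1)$, there is a symmetric matrix $W$ with*
$$V\preceq\eta^{-1}\hat V+W,\qquad\|W\|_{\max}\le\eta/\varepsilon .$$

Its proof takes the rest of this subsection. The condition $D<N+1$ enters only at the rank bound.

**Lemma 2.** *Let $g,h$ be centered, jointly Gaussian vectors with $E|g|^2\le1$ and $\mathrm{Cov}(h)\preceq\mu I$. For $t\ge1$, with probability at least $1-3e^{-t}$,*
$$|g^\top h-Eg^\top h|\le C(1+|g|)\sqrt{\mu t}.$$

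**Proof.** Let $\Pi$ project onto the eigenvectors of $\mathrm{Cov}(g)$ with eigenvalue above $1/t$. Its rank is at most $t$. Hence $|Eg^\top\Pi h|\le\sqrt{\mu t}$, and $|\Pi h|\le C\sqrt{\mu t}$ with probability at least $1-e^{-t}$.

Write $g^\top(I-\Pi)h=\zeta^\top M\zeta$ with $\zeta$ standard normal. Then $\|M\|_F\le\sqrt\mu$ and $\|M\|_{op}\le\sqrt{\mu/t}$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) bounds $|\zeta^\top M\zeta-\mathrm{tr}M|$ by $C(\|M\|_F\sqrt t+\|M\|_{op}t)$ with probability at least $1-2e^{-t}$. ∎

#### Isolating the persistent part

Let $a_k=\sum_{j,k'}|(A_j)_{kk'}|$. The $k$th component of $f_t$ satisfies $\|f_k\|\le a_k$, and $\sum_ka_k\le D$. Put $S=\{k:a_k\ge1/\ell\}$. Then $|S|\le D\ell$ and
$$E\sum_{k\notin S}\|f_k\|_n^2\le D/\ell. \tag{7.2}$$

Cover the circle by the $n$ closed arcs of length $2\pi/n$ centered at the Fourier frequencies. Call such a cell *heavy* if the spectral measure $F_k$ of some component $k\in S$ gives it mass at least $\ell^{-2}$. There are $O(\ell^3)$ heavy cells. Their union $H$ is symmetric and has length $|H|=O(\ell^3/n)$.

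A superscript will denote restriction of the spectral representation to a set of frequencies. Define
$$(u_k,v_k)=(x_k^H,\ x_k-x_k^H)\quad(k\in S),\qquad (u_k,v_k)=(0,\ e_k)\quad(k\notin S).$$
By (7.2), $x$ may be replaced by $u+v$ in both Gram matrices. Since $\|e_k^H\|^2\le|H|$,
$$\sum_k\|u_k\|^2\le2|S||H|+2D^2=O(1). \tag{7.3}$$

Let $\varphi(\omega)=\sum_{t\le n}c_te^{it\omega}$. On each cell, $\max|\varphi|^2\le(n/2\pi)\int|\varphi|^2+2\int|\varphi\varphi'|$. Summing over cells, as in Gallagher (1967), gives
$$\int_{H^c}|\varphi|^2dF_k\le(1+4\pi)\,n\ell^{-2}\sum_t|c_t|^2\qquad(k\in S).$$

Apply Lemma 2 to columns scaled by $(NT)^{-1/2}$, with a union bound, in two ways.

- For pairs that contain a column of $e$, take $\mu=2/n$ and $t=C\log(nq)$.
- For a column of $v_k$, $k\in S$, paired with a column of $u_{k'}$ or $v_{k'}$, $k'\in S$, take $\mu=C\ell^{-2}$ and $t=C\ell$.

In both cases $\mu t\to0$. The choice $g=h$, together with (7.3), shows that all column norms are uniformly $O_P(1)$. Population covariances between $u$ and $v$ are at most $|H|^{1/2}$. Hence
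$$V\approx V(v)+V(u),\qquad\hat V\approx V(v)+\hat V(u). \tag{7.4}$$
The same lemma gives $\|X^\top\mathbf E\|_{\max}/(NT)=o_P(1)$, where $\mathbf E$ is the matrix of innovations.

#### Separating frequencies

Let $\delta_n=n^{\kappa/2-1}$. The open $\delta_n$-neighborhood of $H$ consists of $O(\ell^3)$ disjoint arcs, each of length at most $d_n=O(\ell^3\delta_n)$. They divide $H$ into *clusters* $c$ at mutual distance at least $\delta_n$. Let $\omega_c$ be the midpoint of the arc containing $c$.

At most two clusters satisfy $c=-c$. For these, $\omega_c\in\{0,\pi\}$ and $u^c$ is real. For all others, $c\cap(-c)=\emptyset$, so $u_t^c\in\mathbb C^S$ is circular complex Gaussian.

The process $u^c_{t-1}-e^{-i\omega_c}u^c_t$ has norm at most $d_n\|u^c\|$. By telescoping, we may replace $u^c_{t-l}$ by $e^{-il\omega_c}u^c_t$ for all $l\le p$ at once. The error in sample and population norm is $O_P(pd_n)=O_P(\ell^3n^{-\kappa/2})$.

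For $c\ne c'$, the product $u^c_{t,k}\overline{u^{c'}_{t,k'}}$ is centered. By Isserlis' formula, its spectral measure has mass at most 2 and is carried by frequencies at distance at least $\delta_n$ from zero. Its time average therefore has $L_2$-norm $O(1/(n\delta_n))=O(n^{-\kappa/2})$.

Both errors are controlled in expectation, so they remain negligible when summed over the polylogarithmically many clusters and indices in $S$. For a family $M=(M_c)$ of Hermitian $S\times S$ matrices, define
$$\Phi(M)_{(l,k),(l',k')}=\sum_ce^{-i(l-l')\omega_c}(M_c)_{kk'},$$
extended by zero outside $S$. The map $\Phi$ preserves positive semidefiniteness, and $\|\Phi(M)\|_{\max}\le\sum_c\|M_c\|_{\max}$. With $\hat E$ denoting the sample average, we have shown
$$V(u)\approx\Phi\big((Eu_t^cu_t^{c*})_c\big),\qquad\hat V(u)\approx\Phi\big((\hat Eu_t^cu_t^{c*})_c\big). \tag{7.5}$$

#### The rank bound

Let $A_j^S$ be the $S\times S$ block of $A_j$. Restrict (2.1) to the frequencies in $H$. Since $\|x_k^H\|\le|H|^{1/2}+1/\ell$ for $k\notin S$,
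$$\Big\|u_t-\sum_{j\le p}A_j^Su_{t-j}\Big\|\le(|S||H|)^{1/2}+\tau_n+D(|H|^{1/2}+1/\ell)\to0 .$$
Put $B_c=\sum_{j\le p}A_j^Se^{-ij\omega_c}$. Different clusters are orthogonal, and the transfer matrix varies by at most $Dpd_n$ in operator norm on each arc. Therefore
$$\sum_c\|(I-B_c)u^c\|^2\to0. \tag{7.6}$$

The nuclear norm of $B_c$ is at most $\|B_c\|_1\le D$. So its $(N+1)$th largest singular value is at most $D/(N+1)=:1-\gamma_0$, where $\gamma_0>0$. Hence $|(I-B_c)y|\ge\gamma_0|y|$ on a subspace of codimension at most $N$, and at most $N$ singular values of $I-B_c$ lie below $\gamma_0$.

Let $\tilde u^c$ be the projection of $u^c$ onto the corresponding right singular vectors. It is real if $c=-c$. By (7.6), $\sum_c\|u^c-\tilde u^c\|^2\to0$. Using (7.3) and Cauchy–Schwarz, (7.5) becomes
$$V(u)\approx\Phi(G),\quad\hat V(u)\approx\Phi(\hat G),\qquad G_c=E\tilde u_t^c\tilde u_t^{c*},\quad\hat G_c=\hat E\tilde u_t^c\tilde u_t^{c*}, \tag{7.7}$$
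and each $G_c$ has rank at most $N$.

#### A small-ball argument

This step follows the idea of Mendelson (2015), as used for trajectories by Simchowitz et al. (2018) and Tu et al. (2022). Call $c$ *bad* if $\hat G_c\not\succeq\eta G_c$.

Let $G_c$ have rank $d\ge1$. After whitening on its range, the $N$ copies of $\tilde u_t^c$ form a $d\times N$ matrix $\Xi_t$ with independent standard Gaussian entries, real or complex. The eigenvalue $\lambda_{\min}(\Xi_t\Xi_t^*)$ is at least $1/d$ times the smallest squared distance of a row from the span of the others. Since $d\le N$, each such distance stochastically dominates the modulus of one entry. Hence $P[\lambda_{\min}(\Xi_t\Xi_t^*)\le y]$ is at most $Cy$ in the complex case and $C\sqrt y$ in the real case.

If $c$ is bad, concavity of $\lambda_{\min}$ forces $\lambda_{\min}(\Xi_t\Xi_t^*)\le2N\eta$ for at least half of the times $t$. By Markov's inequality, this has probability at most $C\eta$ for a complex cluster and $C\sqrt\eta$ for a real one.

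Thus, except with probability $C\sqrt\eta$, no real cluster is bad. By (7.3), the sum of $\mathrm{tr}\,G_c$ over the bad complex clusters has mean at most $C\eta$. It is therefore below $\eta/(2\varepsilon)$, except with probability $C\varepsilon$. Finally,
$$V(v)+\Phi(G)\preceq\eta^{-1}\{V(v)+\Phi(\hat G)\}+\Phi\big((G_c1_{c\text{ bad}})_c\big).$$
Now use (7.4) and (7.7) and take real parts. This proves Proposition 1. ∎

### 7.3. Proof of Theorem 1

We first show that $\hat V\approx V$ in cases (ii) and (iii). In case (ii), no cell is heavy for large $n$, so this is (7.4).

In case (iii), let $A(L)=\sum_{j\le p}A_jL^j$ and iterate (2.1) $i_0$ times. This writes $x$ as $\sum_{i<i_0}A(L)^ie$ plus a remainder whose component norms sum to at most $D^{i_0}+\tau_n/(1-D)$. Each component of the main term is a combination of lagged innovations with total absolute weight at most $1/(1-D)$.

The centered products $e_{t-l,k}e_{t-l',k'}$ are martingale differences in $t$ with all moments bounded. By Burkholder's inequality, their averages have $r$th moments $O(n^{-r/2})$ for every $r\ge2$. A union bound over the polynomially many indices gives uniform convergence. Letting $n\to\infty$ and then $i_0\to\infty$ yields $\hat V\approx V$. The same martingale bound gives $\|X^\top\mathbf E\|_{\max}/(NT)=o_P(1)$.

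In all three cases, the diagonal of $\hat V$ is bounded above and away from zero in probability. In case (i), the lower bound follows from (C3) and the diagonal of Proposition 1, with $\eta$ small relative to $\varepsilon\underline v$.

Apply Lemma 1 in $\mathbb R^{NT\times q}$ with inner product $\mathrm{tr}(U\Omega U'^\top)/(NT)$. The dictionary consists of the normalized matrices having $X_j$ in column $k$ and zeros elsewhere, and the signal is $XB$. By (C2), (C4) and the preceding bounds, the signal has absolute coefficient sum $O_P(1)$, and $Y-XB$ has uniformly vanishing inner products with the dictionary.

Write $\Delta=\hat B^{(m)}-B$. Then
$$R(\hat f^{(m)})\le2\,\mathrm{tr}(\Delta^\top V\Delta\Omega)+C\tau_n^2 .$$
Note also that $|\mathrm{tr}(\Delta^\top W\Delta\Omega)|\le C\|W\|_{\max}\|\Delta\|_1^2$ for any $W$. In cases (ii) and (iii), the risk is thus at most $C_\varepsilon m^{-1/3}+o_P(1)$ with probability at least $1-\varepsilon-o(1)$.

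In case (i), use Proposition 1 with $\eta=m^{-1/2}$. With probability at least $1-C(\varepsilon+m^{-1/4})-o(1)$,
$$\mathrm{tr}(\Delta^\top V\Delta\Omega)\le C_\varepsilon\big(m^{1/2}m^{-21/41}+m^{-1/2}m^{20/41}\big)=2C_\varepsilon m^{-1/82}.$$
Let $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. ∎

### 7.4. Proof of Theorem 2

Population norms below refer to the new realization, with the data held fixed.

On the unit circle, $\phi(z)$ is within $1/n$ of $(1-z)/(1-\varrho z)$. The modulus of this ratio is at most $\min\{2/(1+\varrho),\ \ell^5|1-z|\}$. Hence $\sup|\Psi|\le1+o(1)$, and $\Psi(e^{-i\omega})=o(1)$ uniformly on the cells with center in $\mathcal F$.

Next we show that $\mathcal F$ captures almost all of the heavy mass. The squared normalized Fourier coefficients of the innovations are uniformly $O_P(\log(nq)/n)$. Those of the $f_k$, summed over $k$ and $\omega$, total $O_P(1)$ by Parseval's identity. So only $O_P(\ell^3)$ frequencies have $Q\ge\ell^{-3}$, and with probability tending to one they all belong to $\mathcal F$.

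At the center of a heavy cell, some component has a Fourier coefficient with second moment at least $(2/\pi)^2\ell^{-2}$. This coefficient is Gaussian, so $Q<\ell^{-3}$ there with probability $O(\ell^{-1/2})$. By (7.3), the heavy cells where this happens have expected total mass $O(\ell^{-1/2})$ under $\sum_{k\in S}F_k$. Therefore $\max_k\|\Psi(L)u_k\|=o_P(1)$.

For each of the at most $m$ selected responses,
$$\tilde f_k-f_k=(1-\Psi(L))e_k+\Psi(L)(\hat f_k-f_k).$$
Since $\Psi(0)=1$, the first term has squared norm at most $\sup|\Psi|^2-1=o(1)$. In the second, decompose the lagged predictors as in Section 7.2. As $\|\Delta\|_1=O_P(1)$, only the contribution of $v$ survives. By (7.4), the selected responses contribute at most
$$2\,\mathrm{tr}(\Delta^\top V(v)\Delta)+o_P(1)\le2\,\mathrm{tr}(\Delta^\top\hat V\Delta)+o_P(1).$$

The bound on $\|\Delta\|_1$ and the bound $\mathrm{tr}(\Delta^\top\hat V\Delta)\le C_\varepsilon m^{-1/3}$ follow from Lemma 1 as in Section 7.3, once the columns of $X$ are bounded below in norm. We check this for arbitrary $D$. The real scalar case of the small-ball argument shows that, for a stationary Gaussian series $g$ and any fixed time window,
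$$P[\hat Eg_t^2<\eta Eg_t^2]\le C\sqrt\eta. \tag{7.8}$$
Fix a small $a>0$. At most $D/a$ components have $a_k\ge a$. For these, apply (7.8) to the times $p,\dots,n-p$, which are common to all lags. For the other components, $\|e_k\|^2\ge\underline v-a^2$ and $E\sum_k\|f_k\|_n^2\le Da$. Lemma 2 then bounds their column norms below with probability $1-O(a)-o(1)$.

It remains to treat the unselected responses. Let $f_k^p$ be $f_k$ truncated at lag $p$. Over these $k$, the sum of $\hat E(f_{t,k}^p)^2$ is at most $\mathrm{tr}(\Delta^\top\hat V\Delta)$. By (7.8), the sum of $\|f_k^p\|^2$ is at most $\eta^{-1}\mathrm{tr}(\Delta^\top\hat V\Delta)$ plus a nonnegative variable with mean at most $CD^2\sqrt\eta$. Take $\eta=m^{-1/6}$. ∎

### 7.5. Proof of Theorem 3

#### A reflection argument

Suppose the observed process contains a $d$-dimensional series $z$ and a series
$$y_t=\beta^\top z_{t-1}+\theta w_{t-p}+\sigma\epsilon_t .$$
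Here $w$ and $\epsilon$ are standard Gaussian white noises, $z,w,\epsilon$ are independent, and $w$ is an observed component if $\theta\ne0$. No component other than $y$ depends on $\beta$.

For a linear predictor, let $\gamma=(\gamma_l)$ be the coefficients of the lags of $y$ in the equation for $y$, and let $R_\beta$ be its risk under $\beta$. Its errors under $\beta$ and $\beta'$ differ by $(\beta-\beta')^\top(z_{t-1}-\sum_l\gamma_lz_{t-1-l})$, up to sign. Hence
$$R_\beta^{1/2}+R_{\beta'}^{1/2}\ge\tfrac12\|(\beta-\beta')^\top z_t\|\qquad\text{if }\|\gamma\|_1\le\tfrac12. \tag{7.9}$$

Now let $\mathrm{Cov}(z_t)=I$, and draw $\beta$ uniformly from the sphere of radius $r$. Let $h$ be a unit vector determined by the training copies of $z$, and put $\beta'=\beta-2(h^\top\beta)h$. Choose $r_0>0$ with $P[|h^\top\beta|\ge r_0]\ge0.9$. Assume that
$$\sigma^{-2}E\sum(h^\top z_{t-1})^2\to0, \tag{7.10}$$
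where the sum is over all trajectories and $1\le t\le n$.

Given $(z,w)$, the reflection is an involution that preserves the prior. By (7.10), the Gaussian laws of the observed $y$ under $\beta$ and $\beta'$ have expected total variation distance $o(1)$. So, for any $c_n$,
$$P[R_\beta\ge c_n]\ge\tfrac12P[\max(R_\beta,R_{\beta'})\ge c_n]-o(1). \tag{7.11}$$
By (7.9), the maximum is at least $r_0^2/4$ if $\|\gamma\|_1\le1/2$ and $|h^\top\beta|\ge r_0$. Any lower bound on the left side of (7.11) also holds for some fixed $\beta$.

#### The example

Let $z$ consist of $d=N+1$ independent Gaussian AR(1) series with coefficient $\rho\in(0,1)$ and unit variance. The process is $(z,w,y)$. Take $\theta=\min\{1/2,(D-N-1)/2\}$ and $0<\sigma\le1/2$. Choose $h$ orthogonal to the $N$ copies of $z_0$. For given $n$ and $\sigma$, the left side of (7.10) tends to zero as $\rho\to1$.

It now suffices to prove the following. *For suitable $r$ and each large $n$, if $\sigma$ and $1-\rho$ are small enough, then with probability at least $0.8$ boosting has $\|\gamma\|_1\le1/2$ at every iteration.* Indeed, (7.11) with $c_n=r_0^2/4$ then gives the lower bound $0.35-o(1)$.

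Because $\Gamma=I$, the equation for $y$ follows a univariate boosting path. We use the sample inner product on $\mathbb R^{NT}$. Let $\mathcal K$ be the space of columns that are constant on each trajectory, and let $Z_i\in\mathcal K$ have the values $z_{0,i}$. The $Z_i$ span $\mathcal K$ almost surely, and the law of their Gram matrix does not depend on $n,\rho,\sigma$. So there are $K\ge1$ and $c_0>0$ such that, with probability at least $0.95$,
$$\max_i\|Z_i\|\le K,\qquad\max_i|\langle g,Z_i\rangle|/\|Z_i\|\ge c_0\|g\|\quad(g\in\mathcal K).$$
Take $r=\theta/(2K\sqrt d)$. Then $\|\beta\|_1\le\theta/(2K)$, and (C2) and (C3) hold with $\tau_n=0$ and $\underline v=\theta^2$.

#### The early iterations

This step is an exact recovery argument in the sense of Tropp (2004). Let $W_l$, $1\le l\le2p$, be the lagged columns of $w$. By Lemma 2 and Gaussian tail bounds, $\langle W_l,W_{l'}\rangle-1_{l=l'}$ and the projections of the $W_l$ on $\mathcal K$ are uniformly $o_P(1)$.

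For $g\in\mathcal K'=\mathcal K+\mathrm{span}(W_p)$, let $\lambda(g)$ be its largest absolute inner product with the normalized columns $Z_1,\dots,Z_d,W_p$. For large $n$, with probability at least $0.94$, the following hold for all $g\in\mathcal K'$.

- $\lambda(g)\ge c_1\|g\|$, for a constant $c_1>0$.
- The absolute inner products of $g$ with the normalized columns $W_l$ ($l<p$) and $Z\beta+\theta W_{p+l}$ ($1\le l\le p$) are at most $\frac34\lambda(g)$.

The second statement uses $|\langle g,Z\beta\rangle|\le\theta\lambda(g)/2$ and $\|Z\beta+\theta W_{p+l}\|\ge\theta-o_P(1)$.

Fix such an $n$ and any $\delta>0$, and let $\sigma\to0$ and $\rho\to1$. In probability, the lags of $z_i$ approach $Z_i$, the $l$th lag of $y$ approaches $Z\beta+\theta W_{p+l}$, and the response approaches $Z\beta+\theta W_p\in\mathcal K'$.

After any fixed number of steps that use only $W_p$ and lags of $z$, the residual is within $o_P(1)$ of $\mathcal K'$. If its norm is at least $\delta$, the next step is again of this kind, and multiplies the squared norm by at most $1-\nu c_1^2/2$. So the norm falls below $\delta$ within a number of steps that does not depend on $\sigma$ or $\rho$, and it never increases. For small $\sigma$ and $1-\rho$, with probability at least $0.9$, every iteration therefore has either $\gamma=0$ or residual norm below $\delta$.

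#### The later iterations

Let $\mathcal Z$ be a subspace of dimension $d(p+1)$, determined by $z$, that contains lags $1,\dots,p+1$ of $z$. Define
$$s(\mathcal Z)=\min_{|c|=1}\mathrm{dist}\Big(\sum_{l\le2p}c_lW_l,\ \mathcal Z\Big).$$
For $c\ne0$, the linear map $w\mapsto\sum c_lW_l$ is onto $\mathbb R^{NT}$, by triangularity. So, for fixed $\mathcal Z$, the pairs $(c,w)$ with $|c|=1$ and $\sum c_lW_l\in\mathcal Z$ form a manifold of dimension
$$\dim w+2p-1-NT+d(p+1)<\dim w .$$
Its projection on the $w$-space is a null set, so $s(\mathcal Z)>0$ almost surely. By continuity and compactness of the Grassmannian, there is $s_0=s_0(n)>0$ with $P[s(\mathcal Z)<s_0]\le0.05$ for every fixed $\mathcal Z$. By independence, this also holds for the random $\mathcal Z$.

Let $\mathcal E_l$ be the $l$th lagged column of $\epsilon$. Modulo $\mathcal Z$, the residual equals $\sum c_lW_l+\sigma(\mathcal E_0-\sum\gamma_l\mathcal E_l)$, where $c_{p+l}=-\theta\gamma_l$. If its norm is below $\delta$ and $s(\mathcal Z)\ge s_0$, then
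$$\theta s_0p^{-1/2}\|\gamma\|_1\le\delta+\sigma(1+\|\gamma\|_1)\max_{0\le l\le p}\|\mathcal E_l\| .$$
Take $\delta=\theta s_0/(4\sqrt p)$ and then $\sigma$ small. This gives $\|\gamma\|_1\le1/2$ at all iterations with probability at least $0.8$. ∎

### 7.6. Proof of Theorem 4

**(a)** That repeated roots make series nearly collinear along one path is a classical observation; see Phillips and Magdalinos (2013) for explosive roots. Put $M=n^{1+\alpha}$ and $\rho=1-1/M$. Let $z$ consist of $d=Ns+1$ independent unit-variance solutions of $(1-\rho L)^sz_t=\sigma_0\zeta_t$, with $\zeta_t$ standard normal.

The moving average weights are $\psi_j=\binom{j+s-1}{s-1}\rho^j$. Hence $\sigma_0^2=1/\sum\psi_j^2\le CM^{1-2s}$, and the spectral density is at most $\sigma_0^2M^{2s}\le CM$. Each series uses at most $2^s-1$ of the $\ell_1$ budget. Add $y$ as in Section 7.5, with $\theta=0$ and $\sigma^2=1-r^2$. Here $r\le1/2$ is chosen so that $r\sqrt d\le D-d(2^s-1)$.

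Choose $h$ orthogonal to all $N$ copies of $z_0,\dots,z_{1-s}$. Then $h^\top z_t$ solves the recursion with zero initial values, and $h$ is independent of the later innovations. So $E(h^\top z_t)^2\le C\sigma_0^2n^{2s-1}$ for $0\le t\le n$. The left side of (7.10) is $O(n^{1-\alpha(2s-1)})\to0$.

If $\|\gamma\|_1>1/2$, the lagged $\epsilon$ alone give $R_\beta\ge\sigma^2\sum\gamma_l^2\ge\sigma^2/(4J_n)$. Otherwise (7.9) applies. Thus $\max(R_\beta,R_{\beta'})\ge c/J_n$ with probability at least $0.9$, and (7.11) completes the proof.

**(b)** Let $\zeta_t$ be i.i.d., equal to $\pm1$ with probability $1/(2n)$ each and zero otherwise. Put
$$z_t=\psi(L)\zeta_t=\sum_{j=0}^{n-1}(1-j/n)\zeta_{t-j}.$$
Its variance lies in $[1/3,1]$. Since $Ee^{\lambda z_t}\le\exp(\cosh\lambda-1)$, all its moments are bounded in $n$.

We first show that $z$ is an autoregression with $\ell_1$-norm $1+O(1/n)$. We have $(1-L)\psi(L)=1-n^{-1}\sum_{j=1}^nL^j$. Therefore $1/\psi(L)=(1-L)\sum_{j\ge0}g_jL^j$, where $g_0=1$,
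$$g_j=n^{-1}(1+1/n)^{j-1}\quad(1\le j\le n),\qquad g_j=n^{-1}\sum_{i=1}^ng_{j-i}\quad(j>n).$$

Split the indices $j\ge1$ into blocks of length $n$. If a block has values in an interval of length $b$, all later values lie in that interval. Their increments $(g_{j-1}-g_{j-1-n})/n$ are then at most $b/n$ in absolute value.

The first value of the next block is at distance at least $b/2$ from one endpoint of the interval. So at least $n/4$ initial values of that block are at distance at least $b/4$ from this endpoint. By averaging, all its values are at distance at least $b/16$.

The ranges of the blocks thus shrink by a factor $15/16$, starting from $O(1/n)$. Hence $\sum_{j\ge2}|g_j-g_{j-1}|=O(1/n)$. The first AR coefficient is $1-1/n$, and the others have absolute sum $O(1/n)$.

Now add $J=J_n$ series
$$y_{t,k}=\beta1_{k=k_0}z_{t-1}+\epsilon_{t,k}/2,$$
with independent standard Gaussian noises. Draw $k_0$ uniformly from $\{1,\dots,J\}$, and draw $\beta=\pm\theta$ with a fair sign, where $\theta=\min\{1/2,(D-1)/2\}$. The stated assumptions hold for large $n$.

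With probability at least $(1-1/n)^{2nN}\to e^{-2N}$, all training copies of $z_0,\dots,z_n$ vanish. On this event the data are independent of $(k_0,\beta)$.

Let $\gamma^{(k)}$ be the own-lag coefficients in the equation for $y_k$. If $\|\gamma^{(k)}\|_1>1/2$ for at least half of the $k$, then $R\ge\frac14\sum_k|\gamma^{(k)}|^2\ge1/32$. Otherwise, $\|\gamma^{(k_0)}\|_1\le1/2$ with conditional probability at least $1/2$. In that case (7.9) gives $R\ge\theta^2/12$ for one of the two signs. So $R\ge\theta^2/12$ with conditional probability at least $1/4$, and the claim follows for some fixed $(k_0,\beta)$. ∎
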